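\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Uad}{\mathcal U}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A regularity threshold between convexity and NP-hardness in boundary control near a uniform flow: Theory and application to the shallow water equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies least-squares tracking of the water depth along a channel by means of the outflow, for the undiscretized shallow water equations. The flow starts from a subcritical uniform state. Small fixed bounds on the boundary flows, their rates of change, and the stored volume keep it free of shocks. We show that the regularity of the target decides whether global optimization is tractable. If the target has a small Lipschitz constant in space, the problem is strictly convex, and with friction the required smallness does not depend on the horizon. Suppose instead that the target is only required to be small in $C^\alpha$, for any given $\alpha<1$, and that the horizon exceeds the round trip time of a wave. Then there can be exponentially many non-global local minima, and it is NP-hard to attain any fixed fraction above $16/17$ of the best possible improvement over a constant outflow. The target is the only input: the channel, the horizon, the inflow, and the bounds are fixed. The results are proved for a class of $2\times2$ balance laws, in which hardness requires that one wave family affects the speed of the other. For Froude numbers up to $1/\sqrt2$, they hold at every positive parameter of the homotopy of Baayen, Piovesan, and VanderWees.
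\end{abstract}

\section{Introduction}

Model predictive control of a river or canal requires the repeated minimization of a convex tracking objective subject to the shallow water equations. These equations are nonlinear, so a local solver carries no evident guarantee of global optimality. In numerical experiments, local solvers nevertheless return the same solution from many different starting points \cite{BP}. It is natural to ask when this must be so, and whether a global optimum can always be computed efficiently.

Baayen, Piovesan, and VanderWees \cite{BPV} approach the question with a homotopy from a linear model at $\theta=0$ to the nonlinear model at $\theta=1$. They argue that, for a semi-implicit discretization and any convex objective, each barrier problem along the way has exactly one stationary point.\footnote{We do not use this statement. Its proof verifies that the Hessian of the Lagrangian annihilates no tangent vector, which is weaker than the nonsingularity of the reduced Hessian.} Baayen and Postek \cite{BP} later used invexity to obtain near-global guarantees for problems with as many outputs as controls. In the other direction, Pighin \cite{Pighin} and Christof and Hafemeyer \cite{CH} show that nonlinear tracking problems have several minimizers for suitable targets. These results do not address computational complexity. For hyperbolic systems, optimal controls are known to exist \cite{CGHS}, and long horizons have been studied for linear dynamics \cite{GH}. Sufficient conditions for global optimality are known for semilinear elliptic equations \cite{ADH} and for the viscous Burgers equation \cite{TZZ}, where the state equation is smoothing and the objective contains a control cost.

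In this paper, we answer the question for the partial differential equation itself, for shock-free flows near a uniform subcritical state. We fix the channel, the horizon, and small bounds on the control and its rate of change, and we vary only the target depth $h_*(x,t)$. There are two regimes.
\begin{enumerate}
\item If $\|\partial_xh_*\|_\infty$ is small, the objective is a strictly convex function of the control, even without a control cost. With friction, the smallness conditions are independent of the horizon (Theorem \ref{thm:convex}). For constant inflow and a fixed horizon, an $\varepsilon$-optimal control can be computed in time polynomial in $1/\varepsilon$ and the size of the input (Corollary \ref{cor:algorithms}).
\item Let the inflow be constant, and let the horizon exceed the round trip time of a wave. For any $\alpha<1$ and $\delta>0$, global optimization is NP-hard for targets with $\|h_*\|_{C^\alpha}\le\delta$. It remains so if one asks for only $95\%$ of the possible improvement over a constant outflow. There can be exponentially many non-global local minima (Theorem \ref{thm:hard}).
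\end{enumerate}
On the H\"older scale, the threshold is therefore exactly $\alpha=1$. The hard instances involve one rectangular reach and one scalar control, and their flows are as close to uniform as we like. The difficulty cannot be attributed to a discretization, a network, integer variables, or shocks. We know of no earlier hardness result for the undiscretized shallow water equations.

We now outline the two arguments. The first follows the principle that a small adjoint state implies global optimality \cite[e.g.]{ADH}. Here the nonlinearity sits in the flux, so it is the \emph{gradient} of the adjoint that has to be small. We bound this gradient uniformly in time by a Harnack-type argument along reflected characteristics. An inequality of Ne\v{c}as then shows that the depth error controls the discharge error, which the objective does not penalize.

The second argument lets the control interact with its own echo. Small pulses, released at the start, reflect at the upstream end and return. Just before they arrive, they cross a train of short ripples and displace it. A target that oscillates at the frequency of the ripples reads off these displacements modulo one wavelength. Since every pulse crosses every part of the train, the target can compare any pairs of displacements that we choose, and in this way it encodes a graph. That oscillatory data cause local minima is familiar from seismic inversion, where it is called cycle skipping \cite{Bunks}. In our setting there is no unknown medium: the displacements are produced by the control alone.

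Section \ref{sec:background} states the problem and the assumptions. Sections \ref{sec:convex} and \ref{sec:hard} treat the two regimes for a general class of balance laws. Section \ref{sec:application} verifies the assumptions for the shallow water equations and for the homotopy of \cite{BPV}.

\section{Background}\label{sec:background}

\subsection{The boundary control problem}

Let $\Omega:=(0,1)\times(0,T)$ with $T\ge1$. We write $U=(h,q)$ for the deviation of the depth and the discharge from a uniform flow, and consider
\begin{equation}\label{eq:pde}
\begin{gathered}
h_t+q_x=0,\qquad q_t+M(h,q)_x=F(h,q)\qquad\text{in }\Omega,\\
U(x,0)=0,\qquad q(0,t)=d(t),\qquad q(1,t)=u(t).
\end{gathered}
\end{equation}
The functions $M$ and $F$ are infinitely differentiable near $U=0$, and $F(0)=0$. A bar denotes evaluation at $U=0$. Fix $b>0$. The inflow $d$ is a given Lipschitz function with $d(0)=0$, $|d|\le b$, and $|d'|\le b$. The outflow $u$ is chosen from
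\[
\Uad:=\Big\{u\in W^{1,\infty}(0,T):\ u(0)=0,\ |u|\le b,\ |u'|\le b,\ \Big|\int_0^t(d-u)\Big|\le b\ \text{ for all }t\Big\}.
\]
These constraints limit the release, its ramp rate, and the stored volume. The set $\Uad$ is convex, contains $d$, and is compact in the uniform norm. Local minimizers are understood with respect to this norm.

Given a target $h_*\in L^\infty(\Omega)$, the optimization problem is
\begin{equation}\tag{$\mathcal P$}\label{eq:P}
\min_{u\in\Uad}\ J(u):=\frac12\int_\Omega(h-h_*)^2\,dx\,dt\quad\text{subject to (\ref{eq:pde}).}
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_{1,\infty}$ for the norm of $W^{1,\infty}$. The norm $\|\cdot\|_{C^\alpha}$ is the supremum norm plus the H\"older seminorm in $(x,t)$.

The characteristic speeds $\lambda_\pm(U)$ are the roots of $\lambda^2-M_q\lambda-M_h=0$. We will use the following assumptions:
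\begin{itemize}
\item[SUB] $\bar M_h>0$, so that $\bar\lambda_-<0<\bar\lambda_+$. We set $c_\pm:=|\bar\lambda_\pm|$, $e_\pm:=(1,\bar\lambda_\pm)$, and $t_0:=1/c_++1/c_-$.
\item[FRI] $\bar F_q<0$, and $c_0:=-\bar F_h/\bar F_q$ satisfies $-c_-<c_0<c_+$.
\item[INT] $M''(0)(e_+,e_-)\ne0$.
\item[RAT] $M$ and $F$ are rational functions with rational coefficients, and $b$ and $T$ are rational.
\end{itemize}

The condition SUB says that the uniform flow is subcritical. The number $t_0$ is the round trip time of a small wave.

The condition FRI is Whitham's stability condition \cite{Whitham}. It is needed only to make constants independent of the horizon.

The condition INT says that waves moving downstream change the speed of waves moving upstream. Indeed, differentiation of the characteristic equation gives
\begin{equation}\label{eq:int}
\nabla\lambda_-(0)\cdot e_+=-\frac{M''(0)(e_+,e_-)}{c_++c_-}.
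\end{equation}

The condition RAT enters only in statements about running time.

\subsection{Characteristics}\label{sec:char}

Under SUB, there are Riemann invariants $(r,s)$ near $U=0$, which we normalize by $U=re_++se_-+O(r^2+s^2)$. In these coordinates (\ref{eq:pde}) reads
\begin{equation}\label{eq:riemann}
r_t+\lambda_+r_x=G_+(r,s),\qquad s_t+\lambda_-s_x=G_-(r,s),\qquad G_\pm(0)=0.
\end{equation}
The boundary conditions express the incoming invariant as a smooth function of the outgoing invariant and the boundary flow. To first order,
\begin{equation}\label{eq:bc}
r=(c_-s+d)/c_+\quad\text{at }x=0,\qquad s=(c_+r-u)/c_-\quad\text{at }x=1.
\end{equation}

We use the following facts from the classical theory \cite{LiYu}. Smooth boundary data that vanish near $t=0$ produce a smooth solution, which persists as long as it stays in a small neighborhood of $0$ and its gradient stays bounded. The corresponding linear problems have smooth solutions for all time. Lipschitz solutions with values in this neighborhood are unique and have the usual domains of dependence, as follows from Gronwall's inequality along characteristics.

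\subsection{The computational model}

In statements about running time, $M$, $F$, $b$, and $T$ are fixed, and $d=0$. The input is a target of the following kind.

\begin{definition}
A \emph{grid target} is a continuous, piecewise bilinear function on a uniform rectangular grid over $\Omega$. It is given by the list of its nodal values, which are rational numbers in $[-1,1]$.
\end{definition}

Only the input is given on a grid. The objective $J$ always refers to the exact solution of (\ref{eq:pde}). Controls are returned as piecewise linear functions with rational data.

\section{Convexity for Lipschitz targets}\label{sec:convex}

In this section we assume SUB. The constants $C$, $c$, $\varepsilon_0$, and $b_0$ are positive and depend only on $M$, $F$, and $T$. \emph{If FRI holds, they do not depend on $T$.} We decrease $b_0$ finitely many times.

\subsection{Estimates for the state and the adjoint}

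All pointwise bounds in this section come from one linear estimate.

\begin{lemma}\label{lem:linear}
Let $A$ and $B$ be smooth, with $\|A-\bar M_h\|_{1,\infty}+\|B-\bar M_q\|_{1,\infty}\le\varepsilon_0$. Let $Y=(Y_1,Y_2)$ be a smooth solution of
\begin{equation}\label{eq:linear}
\partial_tY_1+\partial_xY_2=0,\qquad \partial_tY_2+A\,\partial_xY_1+B\,\partial_xY_2=\bar F_hY_1+\bar F_qY_2+f
\end{equation}
for $0\le t\le T'$, where $T'\le T$ and $Y(\cdot,0)=0$. Then
\[
\|Y\|_\infty\le C\Big(\|f\|_\infty+\|Y_2(0,\cdot)\|_\infty+\|Y_2(1,\cdot)\|_\infty+\sup_t\Big|\int_0^1Y_1\,dx\Big|\Big).
\]
\end{lemma}

\begin{proof}
In this proof, $\lambda_\pm(x,t)$ denote the roots of $\lambda^2-B\lambda-A=0$. Write $Y=y_+(1,\lambda_+)+y_-(1,\lambda_-)$. Then $(\partial_t+\lambda_\pm\partial_x)y_\pm=O(|Y|+|f|)$, and the boundary values of $Y_2$ determine the incoming component from the outgoing one. We call a curve a \emph{ray} if it follows $\lambda_+$ to the right and $\lambda_-$ to the left, and turns around at the boundary. Gronwall's inequality along rays gives the estimate with a constant that depends on $T$.

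Now assume FRI. The numbers
\[
a_+:=|\bar F_q|\,\frac{c_+-c_0}{c_++c_-},\qquad a_-:=|\bar F_q|\,\frac{c_-+c_0}{c_++c_-}
\]
are positive, and $(\partial_t+\lambda_\pm\partial_x)y_\pm=a_\mp y_\mp-a_\pm y_\pm+O(|f|+\varepsilon_0|Y|)$. Put $\nu:=a_-/c_--a_+/c_+$ and $P_\pm:=c_\pm e^{-\nu x}y_\pm$. With $m_\pm:=a_\mp c_\pm/c_\mp>0$, we obtain
\begin{equation}\label{eq:markov}
\big|(\partial_t+\lambda_\pm\partial_x)P_\pm-m_\pm(P_\mp-P_\pm)\big|\le E,\qquad |P_+-P_-|\le E\ \text{ at }x\in\{0,1\},
\end{equation}
where $E:=C(\|f\|_\infty+\|Y_2(0,\cdot)\|_\infty+\|Y_2(1,\cdot)\|_\infty+\varepsilon_0\|Y\|_\infty)$. For $E=0$, this is the equation of a two-speed random motion of Goldstein--Kac type \cite{Kac}, and the next step is a Doeblin argument for it.

Let $P_{\min}(t)$ and $P_{\max}(t)$ be the extreme values of $P_\pm(x,t)$ over both signs and all $x$, and let $\omega(t)$ be their difference. Choose a constant $t_*$ such that every ray completes a crossing from left to right in every time interval of length $t_*$. We claim that
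\begin{equation}\label{eq:osc}
\omega(t)\le\omega(t_1)+CE\quad(t_1\le t\le t_1+t_*),\qquad \omega(t_1+t_*)\le(1-c)\,\omega(t_1)+CE.
\end{equation}

Put $S_\pm:=E\,\big(1\pm(\tfrac12-x)+C(t-t_1)\big)$, with $C$ large. By (\ref{eq:markov}), each of the two pairs
\[
Z:=P-P_{\min}(t_1)+S,\qquad Z:=P_{\max}(t_1)-P+S
\]
is nonnegative at $t_1$ and satisfies
\begin{equation}\label{eq:super}
(\partial_t+\lambda_\pm\partial_x)Z_\pm\ge m_\pm(Z_\mp-Z_\pm),\qquad Z_+\ge Z_-\text{ at }x=0,\qquad Z_-\ge Z_+\text{ at }x=1.
\end{equation}
Along a ray, we follow the component of $Z$ that belongs to the direction of travel. It can only increase at a reflection. Integration of (\ref{eq:super}) along rays, and Gronwall's inequality for the negative part, give $Z\ge0$. This proves the first half of (\ref{eq:osc}). It also shows that, during a time $t_*$, the followed component loses at most a constant factor.

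The sum of the two pairs is at least $\omega(t_1)$. One of them therefore satisfies $Z_-(x,t_1)\ge\omega(t_1)/2$ on a set $\mathcal A$ of measure at least $1/2$. On every ray that starts to the left from $\mathcal A$, the followed component stays above $c\,\omega(t_1)$ until time $t_1+t_*$.

Take an arbitrary ray, and let $\mathcal C$ be one of its crossings from left to right during $[t_1,t_1+t_*]$. Every ray from $\mathcal A$ meets $\mathcal C$. With at most two exceptions, it does so at an interior point while moving left. Assign to each point of $\mathcal C$ the position, at time $t_1$, of the ray that passes through it moving left. This map is $C$-Lipschitz, because the speeds are Lipschitz and bounded away from zero, and the number of reflections is bounded. Hence $Z_-\ge c\,\omega(t_1)$ on a part of $\mathcal C$ of length at least $c$. By (\ref{eq:super}), $Z_+\ge c\,\omega(t_1)$ at the end of $\mathcal C$, and a bound of this form persists along the ray until $t_1+t_*$. As the ray was arbitrary, $Z_\pm(\cdot,t_1+t_*)\ge c\,\omega(t_1)$. This proves the second half of (\ref{eq:osc}).

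Since $\omega(0)=0$, (\ref{eq:osc}) gives $\omega\le CE$ at all times. The integral $\int_0^1Y_1\,dx=\int_0^1e^{\nu x}(P_+/c_++P_-/c_-)\,dx$ has positive weights, so that $|P|\le C(E+|\int_0^1Y_1\,dx|)$. For small $\varepsilon_0$, the term $\varepsilon_0\|Y\|_\infty$ in $E$ can be absorbed.
\end{proof}

\begin{proposition}\label{prop:state}
Let $b\le b_0$. For every $u\in\Uad$, the system (\ref{eq:pde}) has a Lipschitz solution with $\|U\|_{1,\infty}\le Cb$. The solutions for $u,\tilde u\in\Uad$ satisfy
\begin{equation}\label{eq:dependence}
\|\tilde U-U\|_\infty\le C\Big(\|\tilde u-u\|_\infty+\sup_t\Big|\int_0^t(\tilde u-u)\Big|\Big).
\end{equation}
\end{proposition}

\begin{proof}
First let $d$ and $u$ be smooth and zero near $t=0$. Both $U$ and $U_t$ solve (\ref{eq:linear}), with $A=M_h(U)$, $B=M_q(U)$, and $f=O(\|U\|_{1,\infty}^2)$. Their boundary data are bounded by $b$. Their masses are $\int_0^t(d-u)$ and $d-u$, and are bounded by $2b$. The equations bound $U_x$ in terms of $U$ and $U_t$. As long as $\|U\|_{1,\infty}$ is small, Lemma \ref{lem:linear} therefore gives
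\[
\|U\|_{1,\infty}\le C\big(b+\|U\|_{1,\infty}^2\big).
\]
By continuity in time, the solution exists up to $T$ and satisfies $\|U\|_{1,\infty}\le Cb$.

The difference $Y$ of two such solutions solves (\ref{eq:linear}) with $f=O(b|Y|)$. Lemma \ref{lem:linear} gives (\ref{eq:dependence}), together with its analogue for different inflows. For general data, extend $d$ and $u$ by zero to $t<0$, and mollify with a kernel supported at positive times. This preserves all constraints. The smooth solutions converge uniformly, and the estimates pass to the limit.
\end{proof}

\begin{lemma}\label{lem:adjoint}
Let $b\le b_0$ and $u\in\Uad$, and let $y$ and $y_x$ belong to $L^\infty(\Omega)$. There are Lipschitz functions $\varphi$ and $\psi$ such that
\begin{equation}\label{eq:adjoint}
\begin{gathered}
\varphi_t+M_h(U)\psi_x+F_h(U)\psi=y,\qquad \psi_t+\varphi_x+M_q(U)\psi_x+F_q(U)\psi=0,\\
\varphi=\psi=0\ \text{ at }t=T,\qquad\psi=0\ \text{ at }x\in\{0,1\},
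\end{gathered}
\end{equation}
and $\|\psi\|_{1,\infty}\le C\|y_x\|_\infty$.
\end{lemma}

\begin{proof}
Suppose that $U$ and $y$ are smooth and that $y$ vanishes near $t=T$. Then (\ref{eq:adjoint}) has a smooth solution. Eliminating $\varphi$, we find
\[
\psi_{tt}+M_q\psi_{xt}-M_h\psi_{xx}+\bar F_q\psi_t-\bar F_h\psi_x=-y_x+O(b\|\psi\|_{1,\infty}).
\]
Let $\hat\psi(x,t):=\psi(1-x,T-t)$. Then $Y:=(\hat\psi_x,-\hat\psi_t)$ solves (\ref{eq:linear}), with reflected coefficients and with zero initial data, boundary data, and mass. Since $\|\psi\|_\infty\le\|\psi_x\|_\infty$, we have $\|f\|_\infty\le\|y_x\|_\infty+Cb\|Y\|_\infty$. Lemma \ref{lem:linear} gives the bound on $\psi$, and the equations then bound the gradient of $\varphi$.

In general, approximate $U$ as in Proposition \ref{prop:state}. Approximate $y$ almost everywhere by smooth functions that vanish near $T$, without increasing $\|y\|_\infty$ or $\|y_x\|_\infty$. The coefficients converge uniformly, so a weak-$*$ limit of the solutions in $W^{1,\infty}$ has the stated properties.
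\end{proof}

\subsection{Strict convexity}

We recall the inequality of Ne\v{c}as \cite[Theorem IV.1.1]{BF}. On a bounded Lipschitz domain in the $(x,t)$-plane, every $v\in L^2$ satisfies
\[
\|v\|_{L^2}\le C\big(\|v\|_{H^{-1}}+\|v_x\|_{H^{-1}}+\|v_t\|_{H^{-1}}\big).
\]

\begin{lemma}\label{lem:necas}
Let $b\le b_0$. The solutions for any $u,\tilde u\in\Uad$ satisfy $\|\tilde q-q\|\le C\|\tilde h-h\|$.
\end{lemma}

\begin{proof}
Let $Y:=\tilde U-U$. We work on a square $(0,1)\times(t_1,t_1+1)\subset\Omega$. Since $Y_2(0,t)=0$, the equations give
\begin{gather*}
Y_2=-\partial_t\int_0^xY_1,\qquad\partial_xY_2=-\partial_tY_1,\\
\partial_tY_2=-\bar M_h\partial_xY_1-\bar M_q\partial_xY_2+\bar F_hY_1+\bar F_qY_2+\partial_xf_1+f_2,
\end{gather*}
with $|f_1|+|f_2|\le Cb|Y|$. The first two identities bound $Y_2$ and $\partial_xY_2$ in $H^{-1}$ by $C\|Y_1\|_{L^2}$. The third then bounds $\partial_tY_2$ in $H^{-1}$ by $C\|Y_1\|_{L^2}+Cb\|Y_2\|_{L^2}$. Apply the inequality of Ne\v{c}as and absorb the last term. Finally, sum over squares that cover $\Omega$ with bounded overlap.
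\end{proof}

We call $u\in\Uad$ \emph{stationary} if the directional derivative of $J$ at $u$ towards every point of $\Uad$ is nonnegative.

\begin{theorem}\label{thm:convex}
Assume SUB. There is a constant $b_0>0$, independent of $T$ if FRI holds, with the following property. Let $b\le b_0$, and let $h_*\in L^\infty(\Omega)$ satisfy $\|\partial_xh_*\|_\infty\le b_0$. Then, for all $u,\tilde u\in\Uad$,
\begin{equation}\label{eq:convex}
\frac14\|\tilde h-h\|^2\le J(\tilde u)-J(u)-\int_0^T\varphi(1,t)(\tilde u-u)\,dt\le\frac34\|\tilde h-h\|^2,
\end{equation}
where $\varphi$ is given by Lemma \ref{lem:adjoint} with $y=h-h_*$. The objective $J$ is strictly convex on $\Uad$. Problem (\ref{eq:P}) has exactly one stationary point, which is its global minimizer.
\end{theorem}

\begin{proof}
Let $Y:=\tilde U-U$. Write $M(\tilde U)-M(U)=M'(U)Y+E_M$ and $F(\tilde U)-F(U)=F'(U)Y+E_F$, so that $|E_M|+|E_F|\le C|Y|^2$. Test the difference of the mass equations with $\varphi$, and the difference of the momentum equations with $\psi$. Adding the results and using (\ref{eq:adjoint}), we obtain
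\[
\int_\Omega(h-h_*)Y_1=\int_0^T\varphi(1,t)(\tilde u-u)\,dt-\int_\Omega(E_M\psi_x+E_F\psi).
\]
The middle expression in (\ref{eq:convex}) is therefore equal to
\[
\frac12\|Y_1\|^2-\int_\Omega(E_M\psi_x+E_F\psi).
\]
Proposition \ref{prop:state} and Lemma \ref{lem:adjoint} give $\|\psi\|_{1,\infty}\le Cb_0$. By Lemma \ref{lem:necas}, the last integral has absolute value at most $Cb_0\|Y_1\|^2$. For small $b_0$, this proves (\ref{eq:convex}).

By Lemma \ref{lem:necas}, $\tilde u\ne u$ implies $\tilde h\ne h$. Thus $J$ has a strictly supporting affine function at every point, and is strictly convex. By (\ref{eq:dependence}) and (\ref{eq:convex}), the linear term in (\ref{eq:convex}) is the directional derivative, so every stationary point is a global minimizer. A minimizer exists because $J$ is continuous and $\Uad$ is compact.
\end{proof}

\begin{remark}
The theorem restricts neither the size of $h_*$ nor its regularity in time. In particular, it covers every bounded set-point schedule $h_*(t)$ for the depth.
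\end{remark}

\subsection{Computation of the optimum}

The following Lemma uses the scheme of Courant, Isaacson, and Rees \cite{CIR}. It applies to every grid target, and its constants may depend on $T$.

\begin{lemma}\label{lem:evaluate}
Assume SUB and RAT, and let $d=0$ and $b\le b_0$. Given a grid target and a piecewise linear $u\in\Uad$, the value $J(u)$ can be computed within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the size of the input.
\end{lemma}

\begin{proof}
We approximate (\ref{eq:riemann}) with time step $\Delta$ on a spatial grid of spacing $\Delta^2$, and interpolate linearly between nodes. Let $c_{\max}$ bound the speeds. At a node $x>c_{\max}\Delta$, set
\[
r^{n+1}(x):=r^n(x-\Delta\lambda_+)+\Delta G_+,
\]
with $\lambda_+$ and $G_+$ evaluated at $(r^n(x),s^n(x))$. At the other nodes, let $r^{n+1}$ be the value that the boundary condition assigns to $s^n(0)$. Treat $s$ symmetrically.

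Let $\epsilon_n$ be the largest nodal error at level $n$. The exact solution is Lipschitz. The first rule therefore produces an error no larger than the maximal error of $r^n$ at the two interpolation nodes, plus $C\Delta\epsilon_n+C\Delta^2$. The second rule produces at most $C$ times the error of $s^n(0)$, plus $C\Delta$. In a time window of short fixed length that begins at level $n_0$, the values $s^n(0)$ and $r^n(1)$ are transported from level $n_0$ by the first rule alone. Within such a window,
\[
\epsilon_n\le C\Big(\epsilon_{n_0}+\Delta+\Delta\sum_{n_0\le l<n}\epsilon_l\Big).
\]
The discrete Gronwall inequality, applied to finitely many windows, gives $\epsilon_n=O(\Delta)$. By induction, this also keeps the iterates in the domain of the coordinates $(r,s)$.

The estimate tolerates errors $O(\Delta^2)$ in each step. The coordinate change, the coefficients, and the boundary functions are fixed smooth functions, obtained by integrating and inverting ordinary differential equations with algebraic right-hand sides. Euler's method and grid search evaluate them to this accuracy in time polynomial in $1/\Delta$. We thus obtain a rational, piecewise constant approximation of $h$ with error $O(\Delta)$, and integrate its squared distance to $h_*$ exactly.
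\end{proof}

\begin{corollary}\label{cor:algorithms}
Under the hypotheses of Theorem \ref{thm:convex}, the following hold.
\begin{enumerate}
\item After $j\ge1$ steps of the conditional gradient method, $J-\min J\le Cb^2T/j$. Each step consists of one state solve, one adjoint solve, and one linear minimization over $\Uad$.
\item Assume RAT and $d=0$, and fix $T$. For grid targets, an admissible control with $J\le\min J+\varepsilon$ can be computed in time polynomial in $1/\varepsilon$ and the size of the input.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part is the argument of Frank and Wolfe \cite{FW}. Let $v$ minimize $\int_0^T\varphi(1,t)v\,dt$ over $\Uad$, and replace $u$ by $u+\sigma(v-u)$. By (\ref{eq:convex}) and (\ref{eq:dependence}), the new optimality gap is at most $1-\sigma$ times the old one, plus $C\sigma^2b^2T$. The choice $\sigma=2/(j+2)$ at step $j=0,1,\dots$ gives the claim.

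For the second part, consider piecewise linear controls on a uniform grid of spacing $\Delta$. Impose the storage constraint only at the nodes, with the bound $b(1-\Delta)$. This defines a polytope $\Uad_\Delta\subset\Uad$ that contains a ball of radius $c\Delta$ around $0$. Interpolation and scaling show that every point of $\Uad$ is within $O(\Delta)$ of $\Uad_\Delta$. On this polytope, $J$ is convex, bounded, and Lipschitz, and Lemma \ref{lem:evaluate} supplies a weak membership oracle for its truncated epigraph. A linear function can be minimized approximately, in oracle-polynomial time, over a convex body with such an oracle and with known inner and outer balls \cite[Section 4.3]{GLS}. We take $\Delta$ of order $\varepsilon$.

It remains to match the precision of the oracle to that of Lemma \ref{lem:evaluate}, since the algorithm of \cite{GLS} may request polynomially many digits. To avoid this, we run projected subgradient descent on a slightly shrunken copy of $\Uad_\Delta$ instead. By (\ref{eq:convex}) and (\ref{eq:dependence}), a difference quotient with step $\sigma$, formed from values with error $\sigma^2$, approximates each partial derivative of $J$ within $O(\sigma)$. The dimension, the diameter, and the gradient are polynomially bounded, and each projection is a convex quadratic program. Polynomially many steps, with an inverse polynomial $\sigma$, therefore reach accuracy $\varepsilon$.
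\end{proof}

\section{Hardness for H\"older targets}\label{sec:hard}

In this section we assume SUB and INT, and we fix $d=0$, $T>t_0$, and $0<b\le b_0$. Constants may depend on $M$, $F$, $T$, and $b$, but on nothing else. The control $u=0$ leaves the flow uniform. We measure a control by its \emph{improvement}
\begin{equation}\label{eq:improvement}
I(u):=J(0)-J(u)=\int_\Omega h_*h-\frac12\|h\|^2,\qquad I^*:=\max_{\Uad}I.
\end{equation}
We will construct targets for which $I$ reproduces the following finite-dimensional problem.

\begin{definition}
A \emph{phase problem} with $n$ variables consists of $m$ triples $(j_i,l_i,\beta_i)$, with $j_i\ne l_i$ in $\{1,\dots,n\}$ and $\beta_i\in[-1,1]$. Its objective, to be maximized over $\Theta\in\mathbb R^n$, is
\[
\Psi(\Theta):=\frac1m\sum_{i=1}^m\dist(\Theta_{j_i}-\Theta_{l_i}-\beta_i,\,2\mathbb Z).
\]
\end{definition}

Let $\sq$ be the square wave of period $2$ that equals $1$ on $[0,1)$ and $-1$ on $[1,2)$. Then
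\begin{equation}\label{eq:square}
\frac14\int_0^2|\sq(z+z_1)-\sq(z+z_2)|\,dz=\dist(z_1-z_2,2\mathbb Z).
\end{equation}
Suppose that the pairs $(j_i,l_i)$ are the edges of a graph and that all $\beta_i$ vanish. By (\ref{eq:square}), $\Psi(\Theta)$ is the average over $z$ of the fraction of edges cut by the signs $\sq(z+\Theta_j)$. Every cut is represented by some $\Theta\in\{0,1\}^n$, so $m\max\Psi$ is the size of a maximum cut. This is the planar case of the rounding identity of Goemans and Williamson \cite{GW}.

\subsection{Construction of the target}

Fix $\alpha\in(0,1)$ and an integer $p\ge\max\{88,\,69/(1-\alpha)\}$. Given a phase problem, let $N\ge n$ be a multiple of $2m$ that exceeds a sufficiently large constant. We use the scales
\begin{equation}\label{eq:scales}
\rho:=N^{-14},\qquad\tau:=N^{-21},\qquad w:=N^{-28},\qquad k:=N^p,\qquad\Gamma:=N^{24}k^{-2}.
\end{equation}
The ripples will have duration $\rho$ and period $2/k$. The pulses will have total duration $\tau$. The displacements will be read in bands of width $w$, and $\Gamma$ is the unit of improvement. These choices give
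\begin{equation}\label{eq:balance}
k\rho\sqrt\Gamma=k\sqrt{w\Gamma}=k\tau\sqrt{\Gamma/\rho}=N^{-2},\qquad\frac{N^2}{\tau k^2}=\frac\Gamma N.
\end{equation}

Introduce the coordinates
\[
\xi:=t-t_0-\frac{1-x}{c_-},\qquad\eta:=t-t_0+\frac{1-x}{c_+},\qquad d\xi\,d\eta=t_0\,dx\,dt.
\]
The origin is the point $(x,t)=(1,t_0)$ at which the first echo arrives. The controlled boundary is the line $\xi=\eta$, and the channel lies on the side $\eta>\xi$. Since $T>t_0$, the rectangle $D:=[-3\rho,0]\times[0,\tau]$ is contained in $\overline\Omega$. The equations (\ref{eq:riemann}) become
\begin{equation}\label{eq:null}
r_\xi+A_+(r,s)\,r_\eta=\hat G_+(r,s),\qquad s_\eta+A_-(r,s)\,s_\xi=\hat G_-(r,s),
\end{equation}
where $A_\pm$ and $\hat G_\pm$ are smooth and vanish at $0$. Here $A_-=(1+\lambda_-/c_-)/(1-\lambda_-/c_+)$. By (\ref{eq:int}) and INT,
\[
\gamma:=\partial_rA_-(0)\ne0.
\]

Divide $K:=[-2\rho,-\rho]$ into $m$ equal intervals $K_i$, and note that $k|K_i|$ is an even integer. Let $\eta_j:=j\tau/(2n)$. By rescaling fixed, explicitly computable profiles, choose the following smooth functions:
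\begin{itemize}
\item $\chi_i$ has values in $[0,1]$, is supported in $K_i$, and equals $1$ on all but a fraction $1/N$ of $K_i$. Its $\nu$-th derivative is $O((N^2/\rho)^\nu)$ for $\nu\le2$.
\item $\zeta_j\ge0$ is supported in $(\eta_j,\eta_j+w)$ and has integral $1$. It satisfies $\zeta_j=O(w^{-1})$ and $\zeta_j'=O(w^{-2})$.
\item $\sq_N$ has period $2$ and values in $[-1,1]$, and equals $\sq$ at distance at least $1/N$ from the integers. Its $\nu$-th derivative is $O(N^\nu)$ for $\nu\le2$.
\end{itemize}
We define
\begin{align}
W(\xi,\eta)&:=\sum_{i=1}^m\chi_i(\xi)\Big[\zeta_{j_i}(\eta)\sq_N(k\xi-\beta_i)-\zeta_{l_i}(\eta)\sq_N(k\xi)\Big],\nonumber\\
h_*&:=-\frac{t_0c_-\Gamma}{2b\rho}\,\partial_\xi W.\label{eq:target}
\end{align}
This target is smooth and has compact support in $\Omega$. From (\ref{eq:scales}),
\begin{equation}\label{eq:size}
\|h_*\|_\infty\le CN^{67}/k,\qquad\|\nabla h_*\|_\infty\le CN^{68},\qquad\|h_*\|_{C^\alpha}\le CN^{68}k^{\alpha-1}\le C/N,
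\end{equation}
where the third bound follows from the first two. Integration by parts gives
\begin{equation}\label{eq:pairing}
\int_\Omega h_*h=\frac{c_-\Gamma}{2b\rho}\iint Wh_\xi\,d\xi\,d\eta.
\end{equation}
Since $\iint|W|\le2\rho$, Proposition \ref{prop:state} yields a constant $C_1$ such that $2\int_\Omega h_*h\le C_1\Gamma$ for all $u\in\Uad$.

\begin{definition}
A control $u\in\Uad$ is \emph{quiet} if $\|h\|^2\le C_1\Gamma$. The \emph{phases} of any $u\in\Uad$ are
\[
\Theta_j(u):=k\gamma\int_0^{\eta_j}r(0,\eta)\,d\eta,\qquad j=1,\dots,n,
\]
where $r$ is written in the coordinates $(\xi,\eta)$.
\end{definition}

By (\ref{eq:improvement}), every control with $I(u)\ge0$ is quiet. By (\ref{eq:dependence}), the phases are continuous on $\Uad$.

\subsection{Analysis of quiet controls}

We now show that the target sees a quiet control only through its phases and its ramp rate. Unless stated otherwise, $r$ and $s$ are written as functions of $(\xi,\eta)$.

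\begin{lemma}\label{lem:quiet}
If $u$ is quiet, then $\|U\|^2\le C\Gamma$ and $\|U\|_\infty^2\le C\sqrt\Gamma$. Moreover,
\[
\int_0^\tau r(0,\eta)^2\,d\eta\le C\Gamma,\qquad\int_{-3\rho}^0s(\xi,\eta)^2\,d\xi\le C\Gamma\quad(0\le\eta\le\tau).
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{lem:necas}, by comparison with the control $0$. Since $U$ is Lipschitz, $|U|\ge\|U\|_\infty/2$ on a set of area at least $c\|U\|_\infty^2$. This gives the second bound.

From each point of the segment $\xi=0$, $0\le\eta\le\tau$, follow the $\lambda_+$-characteristic backward for a short fixed time. It remains in $\overline\Omega$. By (\ref{eq:riemann}), the value of $r^2$ at its starting point is at most $C\int|U|^2dt$, with the integral taken along the characteristic. The segment is transversal to these characteristics and $\lambda_+$ is Lipschitz, so they parametrize the region they cover in a bi-Lipschitz way. Integration over the segment gives the bound for $r$. For $s$, follow the $\lambda_-$-characteristics forward, which is possible because $T>t_0$.
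\end{proof}

In particular, $\|U\|_\infty\le CN^{-38}$ for a quiet control, which is much smaller than $\rho$. For $\sigma\in[-3\rho,-\rho/2]$, let $X(\sigma)$ be the value of $\xi$ at which the $\lambda_-$-characteristic from the boundary point $(\sigma,\sigma)$ reaches the line $\eta=0$.

\begin{lemma}\label{lem:ramp}
If $u$ is quiet, then $X'=1+O(\rho)$, the range of $X$ contains $K$, and
\[
s_\xi(X(\sigma),0)=-u'(t_0+\sigma)/c_-+O(\rho)\qquad\text{for almost every }\sigma.
\]
\end{lemma}

\begin{proof}
We first show that, before the echo arrives, the invariant $r$ varies slowly at the boundary:
\begin{equation}\label{eq:echo}
|r_t|\le C\|U\|_\infty\qquad\text{for }x=1,\ t<t_0-C\|U\|_\infty.
\end{equation}
It suffices to prove this for the smooth approximations of Proposition \ref{prop:state}. Let $\partial_+:=\partial_t+\lambda_+\partial_x$. From (\ref{eq:riemann}),
\[
\partial_+r_t=\partial_rG_+\,r_t+\partial_sG_+\,s_t-\partial_t\lambda_+\,\frac{G_+-r_t}{\lambda_+},\qquad s_t=\frac{\lambda_+G_--\lambda_-\partial_+s}{\lambda_+-\lambda_-}.
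\]
As in \cite{Lax}, we absorb the term with $s_t$ into the derivative. Since $\nabla U$ is bounded, there is a constant $\kappa_1$ such that $z:=r_t-\kappa_1s$ satisfies $|\partial_+z|\le C|z|+C\|U\|_\infty$. The backward $\lambda_+$-characteristic from a point as in (\ref{eq:echo}) ends either at $t=0$, or at $x=0$ before the time $1/c_-$. The solution vanishes near such an end point, because no signal from the control has reached it. Gronwall's inequality gives (\ref{eq:echo}).

By (\ref{eq:bc}) and (\ref{eq:echo}), the derivative of $\sigma\mapsto s(\sigma,\sigma)$ is $-u'(t_0+\sigma)/c_-+O(\|U\|_\infty)$. Along the characteristic from $(\sigma,\sigma)$,
\begin{equation}\label{eq:X}
X(\sigma)=\sigma+\int_\sigma^0A_-\,d\eta,\qquad s(X(\sigma),0)=s(\sigma,\sigma)+\int_\sigma^0\hat G_-\,d\eta.
\end{equation}
Both integrands are Lipschitz and of size $O(\|U\|_\infty)$, and the range of integration has length at most $3\rho$. Both integrals therefore have size $O(\rho\|U\|_\infty)$ and Lipschitz constant $O(\rho)$ in $\sigma$. The three assertions follow.
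\end{proof}

For $\xi\in[-5\rho/2,-\rho/2]$, let $\eta\mapsto\Xi(\xi,\eta)$ be the $\lambda_-$-characteristic with $\Xi(\xi,0)=\xi$. For a quiet control and $0\le\eta\le\tau$, it stays in $D$, and
\begin{equation}\label{eq:Xi}
\Xi-\xi=O(\tau\|U\|_\infty),\qquad\partial_\xi\Xi=1+O(\tau).
\end{equation}
The next Lemma is the central step. It states that nearly all ripples undergo the same displacement, up to a small fraction of a wavelength.

\begin{lemma}\label{lem:phase}
If $u$ is quiet, there is a function $E\ge0$ with $\int_KE\,d\xi\le C\rho N^{-2}$ such that
\[
\big|k\,\Xi(\xi,\eta)-k\xi-\Theta_j(u)\big|\le E(\xi)
\]
for all $\xi\in K$, all $j$, and all $\eta\in[\eta_j,\eta_j+w]$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the characteristic from $(\xi,0)$ to $(\Xi(\xi,\eta),\eta)$. Since $\partial_\eta\Xi=A_-(r,s)$,
\begin{equation}\label{eq:shift}
\Xi-\xi=\gamma\int_{\mathcal C}r\,d\eta+O\Big(\int_{\mathcal C}|s|\,d\eta+\tau\|U\|_\infty^2\Big).
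\end{equation}
Put $B(r,s):=\int_0^rA_+(r',s)\,dr'$, so that $B=O(|U|^2)$ and $\partial_sB=O(|U|)$. By (\ref{eq:null}), we have $r_\xi+\partial_\eta[B(r,s)]=O(|U|)$. Apply Green's theorem to the part of $D$ between $\mathcal C$ and the line $\xi=0$. Its boundary has length $O(\rho)$, so Lemma \ref{lem:quiet} gives
\[
\Big|\int_{\mathcal C}r\,d\eta-\int_0^\eta r(0,\eta')\,d\eta'\Big|\le C\iint_D|U|+C\rho\|U\|_\infty^2\le C\sqrt{\rho\tau\Gamma}+C\rho\sqrt\Gamma.
\]
The same Lemma gives $\int_{\eta_j}^\eta|r(0,\eta')|\,d\eta'\le C\sqrt{w\Gamma}$. By (\ref{eq:balance}) and $\tau\le\rho$, these errors, as well as the term $\tau\|U\|_\infty^2$, are $O(N^{-2}/k)$. We may therefore take
\[
E(\xi):=CN^{-2}+Ck\int_0^\tau|s(\Xi(\xi,\eta),\eta)|\,d\eta.
\]
By (\ref{eq:Xi}), Lemma \ref{lem:quiet}, and the Cauchy--Schwarz inequality, the integral of the second term over $K$ is at most $Ck\tau\sqrt{\rho\Gamma}=C\rho N^{-2}$.
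\end{proof}

\begin{lemma}\label{lem:formula}
If $u$ is quiet and $\Theta=\Theta(u)$, then
\[
\frac1\Gamma\int_\Omega h_*h=\frac{c_-}{2b\rho}\sum_{i=1}^m\int_{K_i}\big[\sq(k\xi+\Theta_{j_i}-\beta_i)-\sq(k\xi+\Theta_{l_i})\big]\,s_\xi(\xi,0)\,d\xi+O(1/N).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:pairing}), we have to evaluate $\iint Wh_\xi$ up to $O(\rho/N)$. By (\ref{eq:null}), $r_\xi=O(\|U\|_\infty)$, whence $h_\xi=s_\xi+O(\|U\|_\infty)$. For each fixed $\eta$, a change of variables gives
\[
\int Ws_\xi\,d\xi=\int W(\Xi(\xi,\eta),\eta)\,\partial_\xi\big[s(\Xi(\xi,\eta),\eta)\big]\,d\xi.
\]
Along the characteristic, $s$ changes by the integral of $\hat G_-$. This integral has Lipschitz constant $O(\tau)$ in $\xi$, so the last factor equals $s_\xi(\xi,0)+O(\tau)$. Consequently,
\[
\iint Wh_\xi=\iint W(\Xi(\xi,\eta),\eta)\,s_\xi(\xi,0)\,d\xi\,d\eta+O(\rho/N).
\]
We now make three replacements in $W(\Xi,\eta)$, each of which costs $O(\rho/N)$. First, replace $\chi_i(\Xi)$ by $\chi_i(\xi)$, using (\ref{eq:Xi}). Second, on the support of $\zeta_j$, replace $k\Xi$ by $k\xi+\Theta_j$, using Lemma \ref{lem:phase} and $|\sq_N'|\le CN$. Each $\zeta_j$ now integrates to $1$. Third, replace $\chi_i$ by the indicator function of $K_i$, and $\sq_N$ by $\sq$. This alters the integrand on a fraction $O(1/N)$ of each $K_i$.
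\end{proof}

\subsection{Controls with prescribed phases}

\begin{lemma}\label{lem:realize}
For every $\Theta^\circ\in[-1,1]^n$, there is a control $u\in\Uad$ with
\[
\max_j|\Theta_j(u)-\Theta_j^\circ|\le C/N,\qquad I(u)\ge\Gamma\,\big(\Psi(\Theta^\circ)-C/N\big).
\]
\end{lemma}

\begin{proof}
Choose a smooth function $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(\eta_j)=\Theta_j^\circ$, such that $\vartheta'$ is supported in $(0,\tau)$, $\vartheta'=O(N/\tau)$, and $\vartheta''=O(N^2/\tau^2)$. The pulses are
\[
u_1:=\frac{\vartheta'}{k\gamma\kappa_0},
\]
where the constant $\kappa_0\ne0$ is specified below. The ripples $u_2$ vanish outside $t_0+K$ and satisfy
\[
u_2'(t_0+\sigma):=-b\,\sq(k\sigma+\Theta^\circ_{j_i}-\beta_i),\qquad\sigma\in K_i.
\]
Each $K_i$ consists of whole periods, so $u_2$ is continuous and $|u_2|\le b/k$. For the pulses, (\ref{eq:scales}) and (\ref{eq:balance}) give
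\[
\|u_1\|_{L^1}\le\frac{CN}k,\qquad\|u_1\|_\infty\le\frac{CN^{22}}k,\qquad\|u_1\|_{1,\infty}\le\frac{CN^{44}}k,\qquad\|u_1\|_{L^2}^2\le\frac{C\Gamma}N.
\]
The supports of $u_1$ and $u_2$ are disjoint. Hence $u:=u_1+u_2$ belongs to $\Uad$.

We approximate the solution in the supremum norm in three steps. First, we omit $u_2$. By (\ref{eq:dependence}), the error is $O(1/k)$. Second, we linearize (\ref{eq:riemann}) and the boundary conditions at $0$. Proposition \ref{prop:state}, applied with the bound $CN^{44}/k$ in place of $b$, shows that the omitted terms are $O(N^{88}/k^2)=O(1/k)$. By Gronwall's inequality, so is the error.

Third, we omit the source term proportional to $s$ from the equation for $r$, and the source term proportional to $r$ from the equation for $s$. Let $(r^0,s^0)$ be the solution of the resulting problem. It consists of boundedly many travelling copies of $u_1$, each multiplied by an exponential function of $x$. Each copy is transversal to the characteristics of the other family. The omitted terms, evaluated at $(r^0,s^0)$, therefore have integrals $O(\|u_1\|_{L^1})$ along the relevant characteristics. Gronwall's inequality bounds the third error by $O(N/k)$. Altogether,
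\[
\|r-r^0\|_\infty+\|s-s^0\|_\infty\le CN/k.
\]
It follows that $\|h\|^2\le C\|u_1\|_{L^2}^2+CN^2/k^2\le C\Gamma/N$. In particular, $u$ is quiet.

Extend $u_1$ by zero. The first three copies are proportional to $u_1(t_0+\xi)$, $u_1(\eta)$, and $u_1(\xi)$. In the region $-3\rho\le\xi\le0$, $\xi\le\eta\le\tau$, only the second is present, and it belongs to $r^0$. Let $\kappa_0$ be its coefficient at $x=1$. This number depends only on $M$ and $F$, and it is nonzero by (\ref{eq:bc}). Since $1-x=O(\rho)$ in this region, and $\rho\|u_1\|_\infty=O(N^8/k)$, we have there
\[
r=\kappa_0u_1(\eta)+O(N^8/k),\qquad s=O(N^8/k).
\]
Consequently, $\Theta_j(u)=\vartheta(\eta_j)+O(\tau N^8)=\Theta_j^\circ+O(N^{-13})$.

For $\eta\le0$ we have $u_1(\eta)=0$, so (\ref{eq:X}) gives $k|X(\sigma)-\sigma|=O(\rho N^8)=O(N^{-6})$ whenever $X(\sigma)\in K$. By Lemma \ref{lem:ramp},
\[
s_\xi(\xi,0)=\frac b{c_-}\sq(k\xi+\Theta^\circ_{j_i}-\beta_i)+O(\rho)
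\]
on all but a fraction $O(N^{-6})$ of $K_i$. Insert this into Lemma \ref{lem:formula}, and replace $\Theta(u)$ by $\Theta^\circ$. For signs $z_1,z_2\in\{-1,1\}$ we have $(z_1-z_2)z_1=|z_1-z_2|$. Thus (\ref{eq:square}) gives $\int_\Omega h_*h=\Gamma(\Psi(\Theta^\circ)+O(1/N))$. The claim follows from (\ref{eq:improvement}).
\end{proof}

\begin{proposition}\label{prop:emulate}
For the target (\ref{eq:target}), the continuous map $\Theta:\Uad\to\mathbb R^n$ has the following properties.
\begin{enumerate}
\item Every $u\in\Uad$ satisfies $I(u)/\Gamma\le\Psi(\Theta(u))+C/N$.
\item For every $\Theta^\circ\in[-1,1]^n$, some $u\in\Uad$ satisfies $\max_j|\Theta_j(u)-\Theta_j^\circ|\le C/N$ and $I(u)/\Gamma\ge\Psi(\Theta^\circ)-C/N$.
\end{enumerate}
In particular, $I^*/\Gamma=\max\Psi+O(1/N)$. The same statements hold for a grid target of size polynomial in $N$ that satisfies (\ref{eq:size}). Under RAT, and for rational $\beta_i$, this grid target can be computed in time polynomial in $N$ and the size of the phase problem.
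\end{proposition}

\begin{proof}
The first property is immediate if $I(u)<0$, since $\Psi\ge0$. Otherwise $u$ is quiet, and Lemma \ref{lem:ramp} gives $|s_\xi(\cdot,0)|\le b/c_-+O(\rho)$ on $K$. The bound then follows from Lemma \ref{lem:formula} and (\ref{eq:square}). The second property is Lemma \ref{lem:realize}. By periodicity, $\Psi$ attains its maximum on $[-1,1]^n$, which gives the formula for $I^*$.

Now interpolate $h_*$ on a grid with spacing of order $\Gamma N^{-69}$, and round the nodal values with an error of at most this spacing. The bounds (\ref{eq:size}) persist, and the target changes by $O(\Gamma/N)$ in the supremum norm. By (\ref{eq:improvement}), $I$ changes by $O(\Gamma/N)$, uniformly on $\Uad$. Under RAT, the numbers $c_\pm$ and $t_0$ in the definition of $h_*$ are algebraic, so the nodal values are computable in polynomial time.
\end{proof}

\subsection{Local minima and NP-hardness}

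We recall the theorem of H{\aa}stad \cite{Hastad}: for every constant $\kappa>16/17$, it is NP-hard to approximate the size of a maximum cut of a graph within the factor $\kappa$. Together with Proposition \ref{prop:emulate}, it yields the second main result.

\begin{theorem}\label{thm:hard}
Assume SUB and INT. Fix $d=0$, $T>t_0$, and $0<b\le b_0$. Let $\alpha\in(0,1)$ and $\delta>0$.
\begin{enumerate}
\item For every $\ell\ge1$, there is a target with $\|h_*\|_{C^\alpha}\le\delta$ for which (\ref{eq:P}) has at least $2^\ell$ local minimizers with $0<I(u)\le0.85\,I^*$. The target may be taken to be smooth, or to be a grid target of size polynomial in $\ell$.
\item Assume RAT, and fix $\kappa\in(16/17,1)$. For grid targets with $\|h_*\|_{C^\alpha}\le\delta$, it is NP-hard to compute a number in $[\kappa I^*,I^*]$. It is also NP-hard to compute a control $u\in\Uad$ with $I(u)\ge\kappa I^*$.
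\item Assume RAT and $\mathrm P\ne\mathrm{NP}$. For the same targets, no algorithm computes an admissible control with $J\le\min J+\varepsilon$ in time polynomial in $1/\varepsilon$ and the size of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:size}), the condition $\|h_*\|_{C^\alpha}\le\delta$ holds once $N$ exceeds a constant depending on $\delta$.

For the first part, consider the even, piecewise linear function
\[
\Psi_0(z):=\tfrac17\Big(3\dist(z,2\mathbb Z)+2\dist(z-\tfrac23,2\mathbb Z)+2\dist(z+\tfrac23,2\mathbb Z)\Big).
\]
Its break points in $[0,1]$ are $0,\frac13,\frac23,1$, where its values are $\frac8{21},\frac{11}{21},\frac{10}{21},\frac{13}{21}$. Put $z_i:=\Theta_{2i}-\Theta_{2i-1}$. Then $\Psi:=\ell^{-1}\sum_{i=1}^\ell\Psi_0(z_i)$ is the objective of a phase problem with $n=2\ell$ and $m=7\ell$. Let $N$ be a large constant multiple of $14\ell$.

For $\epsilon\in\{-1,1\}^\ell$, consider the compact set
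\[
\Uad_\epsilon:=\{u\in\Uad:\ 0\le\epsilon_iz_i(u)\le\tfrac23\ \text{ for all }i\}.
\]
By Proposition \ref{prop:emulate}, this set is non-empty, and the maximum of $I/\Gamma$ over it is $\frac{11}{21}+O(1/N)$. If one of its defining inequalities is active, then $I/\Gamma\le\frac{11}{21}-\frac1{21\ell}+O(1/N)$. All of these inequalities are therefore strict at a maximizer. Since $\Theta$ is continuous, the maximizer is a local minimizer of $J$ on $\Uad$, and different sign vectors give different minimizers. Finally, $I^*/\Gamma=\frac{13}{21}+O(1/N)$, and $11/13<0.85$.

For the second part, take the phase problem of a graph, and let $N$ be a large constant multiple of $2mn$. Then $I^*/\Gamma$ equals the largest fraction of edges in a cut, up to $O(1/N)$. This fraction is at least $1/2$. A number in $[\kappa I^*,I^*]$ thus approximates the maximum cut within a factor $\kappa-O(1/N)$, which exceeds $16/17$ by a fixed amount. From a control with $I(u)\ge\kappa I^*$ we obtain such an approximation by evaluating $I(u)$ within $\Gamma/N$. By Lemma \ref{lem:evaluate}, this takes polynomial time.

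For the third part, note that $I^*\ge\Gamma/3$ on these instances and that $1/\Gamma$ is polynomial in $N$. The accuracy $\varepsilon=\Gamma/100$ would give $I(u)\ge0.97\,I^*$.
\end{proof}

\begin{remark}
Theorem \ref{thm:hard} remains valid if a fixed rational multiple $\nu\ge0$ of $\int_0^Tu^2\,dt$ is added to $J$. This term can only decrease the improvement, and it is $O(\Gamma/N)$ for the controls of Lemma \ref{lem:realize}.
\end{remark}

\begin{remark}
The inequalities that produce the local minimizers are strict. Consider discretizations whose objectives are continuous and converge uniformly to $J$, on compact subsets of $\Uad$ that become dense. For a fixed target as in part (1), every sufficiently fine such discretization has at least $2^\ell$ non-global local minimizers.
\end{remark}

\section{Application to the shallow water equations}\label{sec:application}

In this section we verify our assumptions along the homotopy of \cite{BPV}, taken before discretization.

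\subsection{The equations and their homotopy}

Consider a rectangular channel of width $B$, bed slope $S>0$, and Ch\'ezy coefficient $C_f$. Lengths are measured in units of the channel length. Let $H$ be the depth, $Q>0$ the discharge per unit width, and $g$ the gravitational constant. The hydraulic radius is $R(H):=BH/(B+2H)$. With $f(H):=g/(C_f^2HR(H))$, the shallow water equations are
\[
H_t+Q_x=0,\qquad Q_t+\Big(\frac{Q^2}H+\frac{gH^2}2\Big)_x=gSH-f(H)Q^2.
\]
Fix a uniform flow $(\bar H,\bar Q)$, so that $f(\bar H)\bar Q^2=gS\bar H$. Write $v:=\bar Q/\bar H$ for its velocity and $\mathrm{Fr}:=v/\sqrt{g\bar H}$ for its Froude number.

The linear model of \cite{BPV} omits convective acceleration and freezes the coefficients of the pressure and friction terms at nominal values. We take the uniform flow as the nominal state. Interpolation between the two models gives (\ref{eq:pde}), with $(h,q)=(H-\bar H,Q-\bar Q)$ and
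\begin{align*}
M^\theta&=\theta\Big(\frac{Q^2}H+\frac{gH^2}2\Big)+(1-\theta)g\bar HH,\\
F^\theta&=\theta\big(gSH-f(H)Q^2\big)+(1-\theta)\big(gS\bar H-f(\bar H)\bar QQ\big).
\end{align*}
We denote the corresponding optimization problem by $(\mathcal P^\theta)$. At $\theta=0$, it is a convex quadratic problem for every target.

\subsection{The threshold along the homotopy}

\begin{lemma}\label{lem:sv}
Let $0<\mathrm{Fr}<1$. Then SUB and FRI hold for every $\theta\in[0,1]$. The condition INT holds for $\theta=1$. If $\mathrm{Fr}\le1/\sqrt2$, it holds for every $\theta\in(0,1]$.
\end{lemma}

\begin{proof}
We have $\bar M_h=g\bar H-\theta v^2>0$ and $\bar M_q=2\theta v$. Hence SUB holds, and
\[
\bar\lambda_\pm=\theta v\pm\sqrt{g\bar H-\theta(1-\theta)v^2},\qquad c_+>\Big(\theta+\frac{\sqrt3}2\Big)v.
\]
Next, $\bar F_q=-(1+\theta)gS/v<0$ and $\bar F_h=\theta gS\,\big(2+B/(B+2\bar H)\big)$. Therefore
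\[
0\le c_0\le\frac{3\theta}{1+\theta}\,v=\Big(\theta+\frac{\theta(2-\theta)}{1+\theta}\Big)v\le\Big(\theta+\frac34\Big)v<c_+,
\]
which gives FRI. Finally,
\[
M''(0)(e_+,e_-)=\theta\Big(g+\frac2{\bar H}(\bar\lambda_+-v)(\bar\lambda_--v)\Big)=-\theta g\big(1-2(1-\theta)\mathrm{Fr}^2\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sv}
Fix a channel and a uniform flow as above, with $0<\mathrm{Fr}<1$. There is a constant $b_0>0$, independent of $\theta\in[0,1]$ and $T\ge1$, such that the following hold for $0<b\le b_0$.
\begin{enumerate}
\item If $h_*$ is bounded and $\|\partial_xh_*\|_\infty\le b_0$, then every $(\mathcal P^\theta)$ is strictly convex. The stationary points of these problems form a single continuous path $\theta\mapsto u^\theta$ of global minimizers.
\item Let $\theta=1$, or let $\theta\in(0,1]$ and $\mathrm{Fr}\le1/\sqrt2$. Let $d=0$, and let $T$ exceed the round trip time. Then the conclusions of Theorem \ref{thm:hard} hold for $(\mathcal P^\theta)$, for every $\alpha\in(0,1)$ and $\delta>0$. For the statements on running time, $g$, $B$, $C_f$, $\bar H$, $\bar Q$, $\theta$, $b$, and $T$ are taken to be rational.
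\end{enumerate}
\end{theorem}

\begin{proof}
Under FRI, the constant $b_0$ of Section \ref{sec:convex} depends only on bounds for finitely many derivatives of $M$ and $F$ near $0$, and on the margins in SUB and FRI. By Lemma \ref{lem:sv} and the compactness of $[0,1]$, these are uniform in $\theta$. Theorems \ref{thm:convex} and \ref{thm:hard} now give all statements except the continuity of the path.

The states are uniformly Lipschitz and are uniquely determined by $(\theta,u)$. By the Arzel\`a--Ascoli theorem, the objective is therefore jointly continuous on $[0,1]\times\Uad$. Since $\Uad$ is compact and each minimizer is unique, $u^\theta$ is continuous in the uniform norm.
\end{proof}

\begin{remark}
The constant $b_0$ depends on the channel, and we have not estimated it. Part (1) concerns small deviations from a uniform flow and targets that are nearly parallel to the bed. It does not certify the numerical example of \cite{BPV}. The bound on the ramp rate, which is absent from that example, is used in both parts.
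\end{remark}

\section{Conclusions}

For shock-free control near a subcritical uniform flow, we have located the H\"older exponent of the target at which depth tracking becomes tractable. For targets with a small Lipschitz constant, the nonlinear problem is strictly convex, and with friction this holds uniformly in the horizon. In this regime, continuation from a linear model follows a single path of global minimizers, as envisaged in \cite{BPV}.

For every exponent below one, and every horizon longer than a round trip, arbitrarily small targets make the same problem NP-hard. The cause is the displacement of one wave by another. For Froude numbers up to $1/\sqrt2$, this effect is present as soon as the homotopy leaves the linear model. A general guarantee of global optimality must therefore restrict the objective beyond its convexity.

The polynomial exponents in our reduction are large, and we have not tried to reduce them. Our results leave open the complexity for targets with a large but bounded Lipschitz constant, and the case of a constant set point under large flood waves.

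\begin{thebibliography}{99}
\small

\bibitem{ADH} A.~Ahmad Ali, K.~Deckelnick, and M.~Hinze, \emph{Global minima for semilinear optimal control problems}, Comput. Optim. Appl., 65 (2016), pp.~261--288.

\bibitem{BPV} J.~H. Baayen, T.~Piovesan, and J.~VanderWees, \emph{Continuation method for PDE-constrained global optimization: Analysis and application to the shallow water equations}, arXiv:1801.06507.

\bibitem{BP} J.~H. Baayen and K.~Postek, \emph{Global optimality in model predictive control via hidden invariant convexity}, arXiv:2007.07062.

\bibitem{BF} F.~Boyer and P.~Fabrie, \emph{Mathematical Tools for the Study of the Incompressible Navier--Stokes Equations and Related Models}, Springer, 2013.

\bibitem{Bunks} C.~Bunks, F.~M. Saleck, S.~Zaleski, and G.~Chavent, \emph{Multiscale seismic waveform inversion}, Geophysics, 60 (1995), pp.~1457--1473.

\bibitem{CH} C.~Christof and D.~Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250.

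\bibitem{CGHS} R.~M. Colombo, G.~Guerra, M.~Herty, and V.~Sachers, \emph{Modeling and optimal control of networks of pipes and canals}, arXiv:0802.3613.

\bibitem{CIR} R.~Courant, E.~Isaacson, and M.~Rees, \emph{On the solution of nonlinear hyperbolic differential equations by finite differences}, Comm. Pure Appl. Math., 5 (1952), pp.~243--255.

\bibitem{FW} M.~Frank and P.~Wolfe, \emph{An algorithm for quadratic programming}, Naval Res. Logist. Quart., 3 (1956), pp.~95--110.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson, \emph{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM, 42 (1995), pp.~1115--1145.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{GH} M.~Gugat and F.~Hante, \emph{On the turnpike phenomenon for optimal boundary control problems with hyperbolic systems}, arXiv:1806.04438.

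\bibitem{Hastad} J.~H{\aa}stad, \emph{Some optimal inapproximability results}, J. ACM, 48 (2001), pp.~798--859.

\bibitem{Kac} M.~Kac, \emph{A stochastic model related to the telegrapher's equation}, Rocky Mountain J. Math., 4 (1974), pp.~497--509.

\bibitem{Lax} P.~D. Lax, \emph{Development of singularities of solutions of nonlinear hyperbolic partial differential equations}, J. Math. Phys., 5 (1964), pp.~611--613.

\bibitem{LiYu} T.-T. Li and W.-C. Yu, \emph{Boundary Value Problems for Quasilinear Hyperbolic Systems}, Duke University Mathematics Series V, 1985.

\bibitem{Pighin} D.~Pighin, \emph{Nonuniqueness of minimizers for semilinear optimal control problems}, arXiv:2002.04485.

\bibitem{TZZ} E.~Tr\'elat, X.~Zeng, and C.~Zhang, \emph{Global exponential turnpike properties for optimal control of the viscous Burgers equation}, arXiv:2607.28042.

\bibitem{Whitham} G.~B. Whitham, \emph{Linear and Nonlinear Waves}, Wiley, 1974.

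\end{thebibliography}

\end{document}
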